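# A Cube-Root Low-Degree Threshold for Node Clustering in Weak-Signal Time Series on Planar Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noisy measurements are taken over time at the nodes of a planar graph of small degree. The nodes form $d$ connected clusters of about $n$ nodes each. The clusters persist, while their signal values are redrawn at unknown, roughly evenly spaced change points. The values are weak and Gaussian. Their correlation matrix has small spectral norm and off-diagonal entries bounded away from one, but it may be singular. We give a polynomial-time method that recovers the clusters exactly. Up to a factor subpolynomial in the data size, it uses $\min(d,n^{1/3})$ times the number of segments that is statistically necessary in the worst case. The best known factor for methods that ignore the graph is $\min(d,n)$. We also prove that, on a fully observed cylindrical grid, polynomials of logarithmic degree cannot improve the factor $\min(d,n^{1/3})$ by more than logarithms. In this model, planar connectivity therefore shrinks the low-degree computational gap of clustering but does not close it.**

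***Index Terms*—change points, connected clusters, low-degree polynomials, planar separators, semidefinite programming**

## I. Introduction

Imagine a map of many small districts, each reporting one noisy reading per week. The districts form contiguous regions, and all districts in a region share an underlying level. Every so often the levels are reset while the regions stay put. The regions and reset dates are unknown, and the levels are faint. How long must the record be before a feasible computation can draw the regions?

Formally, a graph $G$ has $p$ nodes, divided into clusters $V_1,\dots,V_d$. The times $1,\dots,T$ are divided into $M$ segments. Write $a(v)$ for the cluster of node $v$ and $m(t)$ for the segment of time $t$. We observe
$$x_{t,v}=\theta_{m(t),a(v)}+\sigma e_{t,v},$$
where the $e_{t,v}$ are independent standard normal variables, independent of $\theta$. Put $\lambda=\log(pT)$. For an integer $2\le\kappa\le\lambda^2$, assume the following.

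- **(A1)** $G$ is planar with maximum degree at most $\kappa$. Each $V_a$ is connected, and $n\le|V_a|\le\kappa n$.
- **(A2)** Every segment has length between $\ell$ and $\kappa\ell$.
- **(A3)** The vectors $\theta_m\in\mathbb R^d$ are independent $\mathcal N(0,\tau^2\Psi)$. Here $\Psi_{aa}=1$, $\Psi_{ab}\le1-1/\kappa$ for $a\ne b$, and $\Psi\preceq\kappa I$.
- **(A4)** The signal is weak: $s:=\ell\tau^2/\sigma^2\le1/n$.

The graph and the numbers $n,d,\ell,\kappa,\sigma,\tau$ are known. The clusters, the change points and $\Psi$ are not. Cluster shapes are arbitrary, and the values of neighboring clusters may cancel.

This is a case of the model of Xu and Lee [1], whose second experiment also keeps the clusters fixed. They prove that a minimum description length estimator is consistent when $p$ and $T$ are fixed and the number of replicates grows. They approximate that estimator by a heuristic. We ask what can be computed with one measurement per node and time.

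The governing quantity is $Ms^2n$. Under (A1)–(A4), and up to factors $(pT)^{o(1)}$, the worst-case picture is as follows.

| Method | Required size of $Ms^2n$ | Source |
|---|---|---|
| Unlimited computation | $1$ | Theorem 3 |
| Polynomial time, graph ignored | $\min(d,n)$ is the best known | [2]–[4] |
| Polynomial time, graph used | $\min(d,n^{1/3})$ suffices | Theorem 1 |
| Polynomials of logarithmic degree | $\min(d,n^{1/3})$ is necessary | Theorems 2 and 3 |

For $n=d=\sqrt p$, using the graph saves a factor of about $p^{1/3}$ in the number of segments. A low-degree gap of about $p^{1/6}$ remains.

The closest earlier work concerns clustering without a graph. Bunea et al. [2] found a discrepancy between the minimax and semidefinite thresholds for variable clustering. Lesieur et al. [5] predicted a computational gap for Gaussian mixtures. Even, Giraud and Verzelen [4], [6] proved the corresponding low-degree bounds; see also [7]. Their hard instances have independent labels, so they do not apply to connected clusters.

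For scalar signals on graphs, efficient denoising and partition recovery were studied in [8], [9]. Hardness results and heuristics for connected subspace clustering appear in [10]. Computational barriers for a single structured principal component were studied in [11].

## II. Methodology

We first explain the method and the origin of the exponent $1/3$. The calculations in Sections II-A and II-B are only motivation, and proofs are in the Appendix.

Throughout, $C$ denotes an absolute constant, and $a\lesssim b$ means $a\le\lambda^Cb$. We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the spectral norm. Set
$$k=\min(d,n^{1/3}),\qquad \Gamma_{uv}=\Psi_{a(u)a(v)},\qquad B_{uv}=\mathbf 1\{a(u)=a(v)\}.$$

### A. Case of Few Clusters

Sample covariances estimate each entry of $\Gamma$ with noise of order $\eta=(Ms^2)^{-1/2}$. Suppose every node comes with a list of $nr$ nodes containing a good part of its cluster. We call such a system of lists, possibly weighted, a *mask*. On the mask the noise has spectral norm about $\eta\sqrt{nr}$, while a cluster contributes about $n$. Recovery should therefore be possible when
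$$\eta^2\ll n/r. \tag{1}$$
When $d\le n^{1/3}$ we list all nodes, so that $r\approx d$.

### B. Case of Many Clusters

For larger $d$ the mask must be learned. Planar separators divide $G$ into connected cells of at most $r^2$ nodes such that a typical cluster meets at most about $n/r$ cells. Identifying those cells gives lists of about $nr$ nodes.

Adding up the measurements in a cell can destroy the signal, because cluster values may cancel. We instead add up estimates of $\Gamma_{uv}^2$, which cannot cancel. Their noise is of order $\eta^2$. A coarse-to-fine sequence of semidefinite programs then finds the cells when
$$\eta^2\sqrt{n/r}\ll n. \tag{2}$$
Conditions (1) and (2) balance at $r=n^{1/3}$.

### C. Theoretical Properties

Let $\Lambda=\exp(c_0\sqrt{\lambda\log\lambda})=(pT)^{o(1)}$, where $c_0$ is a sufficiently large absolute constant. We assume that $pT$ exceeds an absolute constant.

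**Theorem 1.** *Assume (A1)–(A4) and $Ms^2n\ge\Lambda k$. The procedure of Section III runs in time polynomial in $pT$. With probability at least $1-1/(pT)$, it returns exactly $V_1,\dots,V_d$.*

*If also $s^2np\ge\Lambda$ and $d\ge\lambda^4$, then with the same probability it returns the correct number of change points as well. Each is located with error at most $C\kappa\sigma^2\sqrt{d\lambda}/(p\tau^2)$.*

The next result is a lower bound in the low-degree framework of [12].

**Theorem 2.** *Let $n\ge2$ and $k\ge C\log n$, and let all segments have length $\ell$. On the $\lceil n/2\rceil\times4d$ cylindrical grid there are a matrix $\Psi$ and a random partition that always satisfy (A1) and (A3) with $\kappa=\lceil\log n\rceil+1$, and for which the following holds.*

*Let $\chi$ indicate that two given neighbors on a ring of the cylinder share a cluster. Then $\operatorname{Var}\chi\ge1/10$, and every polynomial $f$ of degree at most $D$ in the data satisfies*
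$$\mathbb E(f(x)-\chi)^2\ \ge\ \operatorname{Var}\chi-CD^8(\log n)^4\,\frac{Ms^2n}{k}.$$

Thus, a polylogarithmic factor below $k$, polynomials of logarithmic degree predict cluster boundaries essentially no better than a constant does. This holds even when $\Psi$ and the change points are known. The last result shows that the obstacle is not statistical.

**Theorem 3.** *(i) Under (A1)–(A4) and $Ms^2n\ge\Lambda$, an exhaustive search procedure recovers the clusters exactly with probability at least $1-1/(pT)$.*

*(ii) Let $\Psi=I$, let all segments have length $\ell$, and take two partitions satisfying (A1) that differ in one node. If $Ms^2n\le1/(2\kappa)$, every estimator errs with probability at least $1/4$ on one of them.*

## III. Polynomial-Time Recovery

Take windows of $\ell$ consecutive times, one starting every $(\kappa+1)\ell$ steps. There are at least $\lfloor M/(\kappa+1)\rfloor$ of them. A window meets at most two segments, and no segment meets two windows. Hence the window sums, divided by $\sigma\sqrt\ell$, are independent vectors
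$$y_i\sim\mathcal N(0,I+s_i\Gamma),\qquad s/2\le s_i\le s.$$
Divide the windows into blocks of $w$ windows each. A block gives
$$S=\frac1w\sum_i y_iy_i^\top-I=\bar s\,\Gamma+E,\qquad s/2\le\bar s\le s,\quad \mathbb E E=0.$$
Every step below uses fresh blocks. The parameters are
$$\beta=e^{\sqrt{\lambda\log\lambda}},\qquad L=\lceil\lambda/\log\beta\rceil,\qquad K=\lambda^{6L},\qquad N=\lambda^{11}Kn/k.$$
The procedure works in rounds. In each round, $U$ is the set of unassigned nodes, and matrices are restricted to $U$.

### A. Construction of a Mask

If $d\le n^{1/3}$, let $W$ be the all-ones matrix. Otherwise, join the components of $G[U]$ in a chain by extra edges. The resulting graph is planar and has degree at most $\kappa+2$. Split it recursively into two connected sets using Lemma 1.

For $0\le j\le L$, let $\mathcal C_j$ consist of the maximal sets in this recursion with at most $k^2\beta^{L-j}$ nodes. Call them *cells*. In particular, $\mathcal C_0=\{U\}$.

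Let $\mathcal X_j$ be the set of positive semidefinite matrices indexed by $\mathcal C_j$, with entries in $[0,1]$ and row sums at most $N$. These constraints resemble the $K$-means relaxation of [13]. We also view each such matrix as a node matrix that is constant on pairs of cells.

Start from the all-ones matrix $W_0$. For $j=1,\dots,L$, take two blocks $S,S'$ and compute
$$X_j\in\arg\max_{X\in\mathcal X_j}\langle S\circ S',\,W_{j-1}\circ X\rangle,\qquad W_j=W_{j-1}\circ X_j. \tag{3}$$
The mask is $W=W_L$.

### B. Generating and Checking Candidate Clusters

With a new block $S$, compute
$$Y\in\arg\min\Big\{\sum_{u,v}W_{uv}(Y_{uv}-S_{uv})^2:\ Y\succeq0,\ Y_{uu}\le s\text{ for all }u\Big\}. \tag{4}$$
The candidates are all sets
$$Q=\{v:\ W_{uv}\ge1/(4\kappa K),\ Y_{uv}\ge b\},\qquad u\in U,\ b\in\mathbb R,$$
with at least $n/(8K)$ nodes. There are at most $p^2$ of them.

With another block $S$, let $\hat s$ be the average of all $p$ diagonal entries. For each candidate compute
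$$z_v=\frac1{\hat s|Q|}\sum_{u\in Q}S_{uv},\qquad v\in U.$$
Accept $\{v:z_v\ge1-1/(8\kappa)\}$ as a cluster if it is nonempty and all other scores are at most $1-1/(2\kappa)$.

### C. Locating the Change Points

Given the clusters, form $\bar x_t\in\mathbb R^d$ with entries $\sum_{v\in V_a}x_{t,v}/(\sigma\sqrt{|V_a|})$. Put $h=\lceil C_1\kappa\sigma^2\sqrt{d\lambda}/(p\tau^2)\rceil$, where $C_1$ is a large absolute constant. Flag a time $t$ with $h<t\le T-h+1$ if
$$\frac1{2h}\Big\|\sum_{i=t}^{t+h-1}\bar x_i-\sum_{i=t-h}^{t-1}\bar x_i\Big\|_2^2>d+20\sqrt{d\lambda}. \tag{5}$$
Group flagged times that are less than $\ell/2$ apart, and report one time from each group.

### D. Summary

1. Divide the windows equally into $(2L+2)(\lceil4\kappa K\lambda\rceil+1)$ blocks, discarding any remainder.
2. Construct a mask on $U$, generate candidates, and remove the accepted clusters from $U$.
3. Repeat Step 2 until $U$ is empty, for at most $\lceil4\kappa K\lambda\rceil+1$ rounds.
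4. Locate the change points by (5).

Programs (3) and (4) are convex. Inverse-polynomial accuracy suffices, since the hypotheses of Theorem 1 give $s^2\ge1/(pT)$.

## IV. A Hard Instance

The cylinder has nodes $v=(v_1,v_2)$ with $1\le v_1\le\lceil n/2\rceil$ and $v_2\in\mathbb Z_{4d}$. A *ring* consists of the nodes with a given $v_1$. The graph is planar and has degree at most four.

Put $q=\lceil\log n\rceil$. We may assume $k\ge512q$ and $q\ge4$. With $\mathbf e_a$ denoting the standard basis of $\mathbb R^d$, indexed modulo $d$, define
$$\xi_a=\binom{2q}{q}^{-1/2}\sum_{i=0}^q(-1)^i\binom qi\mathbf e_{a+i},\qquad \Psi_{ab}=\langle\xi_a,\xi_b\rangle.$$

A *field of amplitude $A$* is built as follows. Place knots on a product lattice with spacings between $16A$ and $32A$. Give the knots independent values in $[0,A]$, and interpolate bilinearly. The field changes by at most $1/16$ along an edge. At every node, some knot has interpolation weight at least $1/4$. Fix one and call it the node's *main knot*.

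Take two independent fields:

- $g$ has amplitude $k/8$ and uniform knot values.
- $\psi$ has amplitude $64q$, and each knot value is a sum of $q$ independent uniform variables on $[0,64]$.

The partition is
$$a(v)=\lfloor F(v)\rfloor\bmod d,\qquad F(v)=v_2/4+g(v)+\psi(v).$$
Its clusters are thin wavy strips running along the cylinder. The field $g$ hides their positions at scale $k$. The field $\psi$ makes their values cancel in local averages.

## V. Concluding Remarks

Under (A1)–(A4), the factor $\min(d,n^{1/3})$ is attained in polynomial time and is optimal for low-degree polynomials, up to subpolynomial terms. Theorem 2 is a theorem about polynomials, and is only evidence about general efficient algorithms. It is proved for the cylinder, not for the flat grid.

We do not know whether Theorem 1 holds without the bound $\Psi\preceq\kappa I$, or for very unbalanced clusters. Partitions that change over time are not covered. The procedure was designed to establish the threshold and has not been tuned for practical use.

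## Appendix

"With high probability" means with probability at least $1-(pT)^{-10}$. Fewer than $(pT)^7$ such events are used. Bounds for a fresh block are applied conditionally on earlier blocks.

### A. Lemma 1 and Its Proof

**Lemma 1.** *A connected planar graph with $m\ge2$ nodes and maximum degree $\Delta$ can be split in polynomial time into two connected sets, each of size at least $m/(2\Delta)$, joined by at most $C\Delta\sqrt m$ edges.*

*Proof.* This is a variant of the planar separator theorem [14]. That theorem finds $O(\sqrt z)$ nodes in a $z$-node planar graph whose removal leaves components of size at most $2z/3$.

Maintain a connected *core*, initially the whole graph. The remaining nodes are divided into connected *pieces*, each adjacent to the core and of size at most $m/2$.

While the core has more than one node, divide it into the single nodes of a separator and the remaining components. Join these parts into a tree using graph edges, and attach each piece as a leaf. Starting at any part, move into a branch with more than $m/2$ nodes whenever one exists. Such a branch is never a piece, so the walk stops at a part. Make this part the new core and its branches the new pieces.

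The cores shrink geometrically, so $O(\sqrt m)$ separator nodes are used in total. Every edge leaving a piece touches one of them. At the end the core is a single node, and there are at most $\Delta$ pieces. The largest piece and its complement are the required sets. ∎

### B. Lemma 2 and Its Proof

**Lemma 2.** *Let a planar graph with at most $p$ nodes be partitioned into connected cells. Let $\mathcal A$ be a family of disjoint connected sets, each meeting at most $N$ cells. The cells can be grouped into bundles of at most $N$ cells so that*
$$\sum_{a\in\mathcal A}f_a\le C\lambda^2|\mathcal A|,$$
*where $f_a$ is the number of bundles meeting $a$.*

*Proof.* For each $r=1,2,4,\dots$, consider the cells that meet at least $r$ and fewer than $2r$ members of $\mathcal A$. Call two members neighbors if they meet a common such cell, and fix a witness cell for each pair. We count these pairs by the sampling argument of Clarkson and Shor [15].

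Keep each member independently with probability $1/(2r)$. A pair *survives* if its two members are the only kept members meeting its witness. This has probability at least $1/(4er^2)$.

The witness of a surviving pair contains a path between its two members whose interior avoids all kept sets. Different surviving pairs have different witnesses. The surviving pairs therefore form a minor of the graph on the kept members. This minor is planar, so its expected number of edges is at most $3|\mathcal A|/(2r)$. Thus there are at most $6er|\mathcal A|$ neighboring pairs.

Next choose each member as a *pivot* with probability $\min(1,2\lambda/r)$. With probability at least $3/4$, every cell under consideration meets a pivot. The expected sum over pivots of one plus the number of neighbors is at most $C\lambda|\mathcal A|$. By Markov's inequality, some outcome hits every cell and has this sum at most $2C\lambda|\mathcal A|$.

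Assign each cell to a pivot that it meets, forming one bundle per pivot. A bundle has at most $N$ cells, and among members of $\mathcal A$ it meets only its pivot and the pivot's neighbors. Sum over the $O(\lambda)$ values of $r$. Cells meeting no member form singleton bundles. ∎

### C. Lemma 3 and Its Proof

By (A1), (A3) and (A4), each $y_i$ has covariance of norm at most $1+\kappa^2$. The Hanson–Wright inequality [16] shows that, for fixed $H$ and with probability at least $1-2e^{-t}$,
$$|\langle H,E\rangle|\le C\kappa^2\big(\|H\|_F\sqrt{t/w}+\|H\|\,t/w\big). \tag{6}$$
In particular, $|\langle H,E\rangle|\lesssim\|H\|_F/\sqrt w$ with high probability. The next bound is in the spirit of masked covariance estimation [17].

**Lemma 3.** *Fix disjoint nonempty cells, and let $O$ have columns $\mathbf 1_c/\sqrt{|c|}$. Let $A$ be a fixed symmetric node matrix with entries bounded by $b$ in absolute value. Let $R$ be a fixed symmetric cell matrix with entries in $[0,1]$ and row sums at most $\rho$, where $1\le\rho\le w$. With high probability,*
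$$\|R\circ(O^\top(A\circ E)O)\|\lesssim b\sqrt{\rho/w}.$$

*Proof.* The matrix is an average of $w$ independent centered matrices $Z_i$. Entry $(c,c')$ of $Z_i$ is $R_{cc'}$ times a centered quadratic form in $y_i$. The coefficients of that form are supported on $c\times c'$ and have Frobenius norm at most $b$.

A Gaussian quadratic form satisfies $\operatorname{Var}(y^\top Hy)\le2\|\operatorname{Cov}y\|^2\|H\|_F^2$. The supports for different $c'$ are disjoint, so for every unit vector $f$,
$$\mathbb E\|Z_if\|_2^2\lesssim b^2\sum_{c,c'}R_{cc'}^2f_{c'}^2\le b^2\rho.$$

Except with probability $(pT)^{-30}$, all entries satisfy $|(Z_i)_{cc'}|\lesssim bR_{cc'}$, and then $\|Z_i\|\lesssim b\rho$. Truncate $Z_i$ to this event. This does not increase its second moment. By Cauchy–Schwarz, it moves the mean by $\lesssim b\sqrt\rho\,(pT)^{-15}$. The matrix Bernstein inequality [18] now gives the bound $\lesssim b(\sqrt{\rho/w}+\rho/w)$. ∎

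### D. Lemma 4 and Its Proof

Put $\varepsilon=k/(s^2nw)$. Under the hypotheses of Theorem 1, $\varepsilon\lesssim K/\Lambda$. Since $\log(\beta K)=O(\sqrt{\lambda\log\lambda})$, a large $c_0$ ensures
$$\varepsilon\le(\beta K)^{-20},\qquad w^{-1/2}=s\sqrt{\varepsilon n/k},\qquad w\ge nk/\varepsilon. \tag{7}$$
The last inequality uses (A4). It gives $\rho\le w$ in every application of Lemma 3. Note also that $\beta$ exceeds any fixed power of $\lambda$.

**Lemma 4.** *If $U$ is a union of clusters, then, outside the exceptional events of (6) and Lemma 3, the mask satisfies*
$$\max_u\sum_vW_{uv}\lesssim Knk,\qquad \langle B,W\rangle\ge n|U|/K. \tag{8}$$

*Proof.* This is immediate when $d\le n^{1/3}$, so let $k=n^{1/3}$. The row sums of $W_L$ are at most $Nk^2\lesssim Knk$.

Each $W_j$ is positive semidefinite by the Schur product theorem. We prove by induction that
$$\Phi_j:=\langle B,W_j\rangle\ge\lambda^{-6j}n|U|.$$
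This holds for $j=0$.

*Scattered clusters.* Put $\Delta=\kappa+2$. The recursion has depth $O(\Delta\lambda)$. At any one depth, the sets with more than $k^2$ nodes satisfy $\sum\sqrt{|c|}\le|U|/k$. By Lemma 1, at most $C\lambda^5|U|/k$ edges join different cells of $\mathcal C_L$.

A cluster meeting $i$ cells contains at least $i-1$ of these edges. Call it *scattered* if $i>N$. There are at most $C|U|/(\lambda^6Kn)$ scattered clusters. Together they contribute at most $n|U|/(2K)$ to any $\Phi_j$.

*A good feasible matrix.* Put $\phi_a=\mathbf 1_{V_a}^\top W_{j-1}\mathbf 1_{V_a}$. Discard the scattered clusters and those with $\phi_a<\Phi_{j-1}/(4p)$. The rest carry at least $\Phi_{j-1}/4$. Some family $\mathcal A$ of them has all $\phi_a$ within a factor of two of one another and has total at least $\Phi_{j-1}/(C\lambda)$.

Apply Lemma 2 to $\mathcal A$ and $\mathcal C_j$. Let $X^*\in\mathcal X_j$ indicate membership in the same bundle. The bundles divide $V_a$ into $f_a$ sets $V_{a,i}$. Since $W_{j-1}\succeq0$, Cauchy–Schwarz gives
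$$\phi_a\le f_a\sum_i\mathbf 1_{V_{a,i}}^\top W_{j-1}\mathbf 1_{V_{a,i}}.$$
Using $\sum_a1/f_a\ge|\mathcal A|^2/\sum_af_a$, we obtain
$$\langle B,W_{j-1}\circ X^*\rangle\ge\sum_{a\in\mathcal A}\frac{\phi_a}{f_a}\ge\frac{\Phi_{j-1}}{C\lambda^3}. \tag{9}$$

*Noise.* Write
$$Z=S\circ S'-\bar s\bar s'\,\Gamma\circ\Gamma=S'\circ E+\bar s\,\Gamma\circ E'.$$
Every cell of $\mathcal C_j$ other than $U$ has more than $k^2\beta^{L-j}/(2\Delta)$ nodes. Hence a cell of $\mathcal C_{j-1}$ contains at most $2\Delta\beta$ cells of $\mathcal C_j$. The matrix $R$ representing $W_{j-1}$ on $\mathcal C_j$ therefore has row sums $\lesssim\beta N$.

By (6), the entries of $S'$ are $\lesssim s+w^{-1/2}$ in absolute value. Apply Lemma 3 to both terms of $Z$, conditioning on $S'$ for the first. By (7) and $n=k^3$,
$$\|R\circ(O^\top ZO)\|\lesssim(s+w^{-1/2})\sqrt{\beta N/w}\lesssim s^2n\sqrt{\varepsilon\beta K}.$$
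For $X\in\mathcal X_j$, the matrix with entries $\sqrt{|c||c'|}\,X_{cc'}$ is positive semidefinite and has trace at most $|U|$. Thus, simultaneously for all $X\in\mathcal X_j$,
$$|\langle Z,W_{j-1}\circ X\rangle|\lesssim s^2n|U|\sqrt{\varepsilon\beta K}. \tag{10}$$

*The induction step.* Entrywise, $\Gamma\circ\Gamma\ge B$. The row sums of $\Psi\circ\Psi$ are $(\Psi^2)_{aa}\le\kappa$, so also $\Gamma\circ\Gamma\preceq\kappa B$. The optimality of $X_j$, together with (7), (9) and (10), gives
$$\kappa\Phi_j\ge\langle\Gamma\circ\Gamma,W_j\rangle\ge\frac{\Phi_{j-1}}{C\lambda^3}-\frac{n|U|}K.$$
Consequently $\Phi_j\ge2\lambda^{-6}\Phi_{j-1}-n|U|/K\ge\lambda^{-6j}n|U|$. ∎

### E. Proof of Theorem 1

Consider a round in which $U$ is a union of clusters and (8) holds.

*1) Many candidates are nearly pure.* The matrix $\bar s\Gamma$ is feasible in (4). Comparing objectives and applying Lemma 3 with singleton cells gives
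$$\sum_{u,v}W_{uv}(Y_{uv}-\bar s\Gamma_{uv})^2\le2\langle W\circ E,Y-\bar s\Gamma\rangle\le4s|U|\,\|W\circ E\|\lesssim s^2n|U|\sqrt{\varepsilon K}. \tag{11}$$

Every row of $B\circ W$ sums to at most $\kappa n$. By (8), at least $|U|/(2\kappa K)$ rows sum to at least $n/(2K)$. By Markov's inequality, at least $|U|/(4\kappa K)$ of these rows each contribute $\lesssim s^2nK^{3/2}\sqrt\varepsilon$ to the left side of (11). Call them *good*.

Take a good row $u\in V_a$. The set $I=\{v\in V_a:W_{uv}\ge1/(4\kappa K)\}$ has at least $n/(4K)$ nodes. Let $Q$ be the set generated by $u$ and the threshold $b=\bar s(1-1/(2\kappa))$. By (A3), each node of $Q\triangle I$ contributes at least $s^2/(64\kappa^3K)$ to row $u$. Hence $|Q\triangle I|\lesssim nK^{5/2}\sqrt\varepsilon$, and (7) gives
$$|Q\triangle I|\le|I|/(200\kappa).$$
So $Q$ is a candidate, and at most a fraction $1/(100\kappa)$ of it lies outside $V_a$.

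*2) The check is correct.* For any candidate, put $\bar z_v=|Q|^{-1}\sum_{u\in Q}\Gamma_{uv}$. This is constant on each cluster. By (6) and (7), both $\hat s$ and $|Q|^{-1}\sum_{u\in Q}S_{uv}$ have error $\lesssim s\sqrt{\varepsilon K}$. Therefore $|z_v-\bar z_v|\le1/(32\kappa)$ for all candidates and all $v$.

The required gap in the scores shows that an accepted set is a union of clusters. Each of its nodes has $\bar z_v\ge1-\delta$, where $\delta=5/(32\kappa)$. Write $\Psi$ as the Gram matrix of unit vectors $\xi_a$. Then $\bar z_v$ is the inner product of $\xi_{a(v)}$ with a fixed vector of norm at most one.

If an accepted set contained clusters $a\ne b$, then $\|\xi_a+\xi_b\|_2\ge2(1-\delta)$. This gives $\Psi_{ab}\ge1-4\delta>1-1/\kappa$, contradicting (A3). Every accepted set is thus exactly one cluster.

For the candidate of a good row in $V_a$, we have $\bar z_v\ge1-1/(50\kappa)$ on $V_a$ and $\bar z_v\le1-0.99/\kappa$ elsewhere. So $V_a$ is accepted. Each round removes at least a fraction $1/(4\kappa K)$ of $U$, and the allotted rounds remove all nodes.

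*3) Change points.* A jump $\theta_{m+1}-\theta_m$ has law $\mathcal N(0,2\tau^2\Psi)$, with $\operatorname{tr}\Psi=d$ and $\|\Psi\|\le\kappa$. Since $d\ge\lambda^4$, Hanson–Wright shows that its squared norm is at least $\tau^2d$ with high probability. Also, $s^2np\ge\Lambda$ and $d\le p/n$ imply $h-1\le\ell/5$.

Given the values $\theta$, the statistic (5) for the true clusters is noncentral $\chi^2_d$. Its noncentrality is zero unless $t$ is within $h-1$ of a change point. At a change point the noncentrality is at least
$$hp\tau^2/(2\kappa\sigma^2)\ge C_1\sqrt{d\lambda}/2.$$
By chi-square and Gaussian tail bounds, every change point is flagged, and every flag is within $h-1$ of a change point. Flags of the same change point are at most $2\ell/5$ apart. Flags of different change points are at least $3\ell/5$ apart. The grouping is therefore correct. ∎

### F. Proof of Theorem 2

*1) The assumptions hold.* Along a ring, $F$ increases by between $1/8$ and $3/8$ per step. Between adjacent rings it changes by at most $1/8$. Each cluster therefore meets each ring in an arc of two to eight nodes.

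This arc contains a node at which the fractional part of $F$ lies in $[1/4,3/4)$. That node's neighbors on adjacent rings belong to the same cluster. This proves (A1).

The $\xi_a$ are unit vectors. The matrix $\Psi$ is circulant, with eigenvalues at most $4^q/\binom{2q}q\le q+1$. Since $d>2q$, its off-diagonal entries are at most $\binom{2q}{q+1}/\binom{2q}q=q/(q+1)$. This proves (A3).

Let $u$ precede its neighbor on a ring. The two nodes are in different clusters if the fractional part of $F(u)$ is at least $7/8$. They are in the same cluster if it is below $5/8$. Given everything except its main $g$-knot, $F(u)$ is uniform on an interval of length at least $k/32\ge64$. Its fractional part thus has density at least $63/64$. Hence $\operatorname{Var}\chi\ge1/10$.

*2) Cancellation and alignment.* Condition on everything except the main $\psi$-knot of $v$. The density of $F(v)$ is then a convolution of $q$ uniform densities of width at least $16$. A unit-step difference of each has $L^1$ norm at most $1/8$. The $q$th difference of the probability mass function of $\lfloor F(v)\rfloor$ therefore has $\ell^1$ norm at most $8^{-q}$. By the definition of $\xi_a$,
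$$\big\|\mathbb E[\xi_{a(v)}\mid\text{all other knots}]\big\|_2\le8^{-q}\le n^{-2}. \tag{12}$$

Call $(u,v)$ *aligned* if $u_2/4+g(u)$ and $v_2/4+g(v)$ are within $66q$ of each other modulo $d$. This event depends only on $g$. Since $\Psi$ vanishes beyond cyclic distance $q$, we have $\Gamma_{uv}=0$ unless $(u,v)$ is aligned.

For given $u$, at most $Cnk$ nodes $v$ can ever be aligned with it. If the main $g$-knot of $v$ does not affect $u$, then
$$\mathbb P\big((u,v)\text{ aligned}\mid\text{all other knots}\big)\le Cq/k. \tag{13}$$

*3) Reduction to cumulants.* We use Theorem 2.2 of Schramm and Wein [12]. Suppose the data equal a random signal $\mu$ plus standard Gaussian noise independent of $(\mu,\chi)$. Then every polynomial of degree at most $D$ satisfies
$$\mathbb E(f-\chi)^2\ge\operatorname{Var}\chi-\sum_{r=1}^D\frac1{r!}\sum_{i_1,\dots,i_r}\operatorname{cum}(\chi,\mu_{i_1},\dots,\mu_{i_r})^2.$$

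Apply this to $x/\sigma$ and, as in [6], condition on the partition. Then $\chi$ is fixed and $\mu$ is centered Gaussian. Its covariance is $(\tau^2/\sigma^2)\Gamma_{uv}$ within a segment and zero between segments.

By the law of total cumulance, terms with odd $r$ vanish. For $r=2j$, the cumulant is a sum over the $(2j-1)!!$ pairings of the indices. Each summand is the joint cumulant of $\chi$ and the $j$ conditional covariances.

Summing over the times of one pair gives a factor $M\ell^2\tau^4/\sigma^4=Ms^2$. Minkowski's inequality and $((2j-1)!!)^2\le(2j)!$ yield
$$\mathbb E(f-\chi)^2\ge\operatorname{Var}\chi-\sum_{1\le j\le D/2}(Ms^2)^j\,\Sigma_j, \tag{14}$$
where
$$\Sigma_j=\sum_{u^1,v^1,\dots,u^j,v^j}\operatorname{cum}(\chi,\Gamma_{u^1v^1},\dots,\Gamma_{u^jv^j})^2.$$

*4) One cumulant.* A term of $\Sigma_j$ has $2j$ free *slots*, each occupied by a node. Add two fixed slots for the nodes defining $\chi$. Measure the ring coordinate cyclically, and define:

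- Two slots are *near* if they are within $4096q$ in both coordinates. Slots that are not near share no $\psi$-knot.
- Two slots are *linked* if they are within $8k$ in both coordinates. Slots that are not linked share no knot of either field.

Let $\iota$ be the number of slots that are near no other slot. Starting from the fixed slots, reveal the free slots one at a time by the first applicable rule:

1. Reveal a slot near a revealed slot.
2. Reveal a slot linked to a revealed slot.
3. Reveal the partner of a revealed slot in a pair $(u^i,v^i)$.

If the process stops early, the revealed and unrevealed variables are independent, and the cumulant is zero. Otherwise, let $t_1,t_2,t_3$ count the uses of the three rules. Each use of rule 2 or 3 enters a new connected component of the nearness relation, consisting only of free slots. At most $j$ such components have two or more slots. Hence
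$$t_2+t_3\le j+\iota. \tag{15}$$

Expand the cumulant as a sum, over partitions of its $j+1$ arguments, of products of moments. The absolute values of the coefficients sum to at most $(j+1)^{j+1}$.

In each moment, first integrate over the main $\psi$-knots of its slots counted by $\iota$. Each such knot affects only its own slot, and the product of the $\Gamma$'s is linear in the vector $\xi$ of each slot. By (12), each knot gives a factor $n^{-2}$.

The product vanishes unless all of its pairs are aligned. Now integrate over the main $g$-knots of its slots revealed by rule 3, in reverse order of revelation. Such a knot affects no earlier slot. By (13), each gives a factor $Cq/k$. Multiplying over the moments, we obtain
$$|\operatorname{cum}|\le(j+1)^{j+1}\,n^{-2\iota}\,(Cq/k)^{t_3}. \tag{16}$$
The cumulant is zero if some pair can never be aligned.

*5) Summation.* Record the order of revelation, the rule used at each step, and the earlier slot used by that rule. There are at most $(Cj)^{4j}$ such records. Given a record, a new slot has at most $Cq^2$, $Ck^2$ or $Cnk$ possible locations under rules 1, 2 and 3, respectively.

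After squaring (16), the costs of the three rules are $Cq^2$, $Ck^2$ and $Cq^2n/k$. The condition $k\le n^{1/3}$ gives $k^2\le n/k$. With $t=t_2+t_3$, (15) shows that one record contributes at most
$$(j+1)^{2j+2}(Cq^2)^{2j}(n/k)^{t}\,n^{-4(t-j)_+}\le(j+1)^{2j+2}(Cq^4n/k)^j.$$
Thus $\Sigma_j\le(Cj^8q^4n/k)^j$.

Put $\omega=CD^8q^4Ms^2n/k$. If $\omega\le1/2$, the sum in (14) is at most $2\omega$. If $\omega>1/2$, then $\operatorname{Var}\chi-2\omega$ is negative and the claimed bound is trivial. ∎

### G. Proof of Theorem 3

*(i)* Run Section III with $k$ replaced by $1$, but choose the mask differently. With a fresh block, let $W$ maximize $\langle S,W\rangle$ over the co-membership matrices of all partitions of $U$ into sets of size at most $\kappa n$.

There are at most $p^{|U|}$ such matrices. Each has $\|W\|_F^2\le\kappa n|U|$ and $\|W\|\le\kappa n$. Applying (6) with $t=C\lambda|U|$ gives, uniformly,
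$$|\langle E,W\rangle|\lesssim|U|\sqrt{n/w}=sn|U|\sqrt\varepsilon.$$
The matrix $B$ is feasible and $\langle\Gamma,B\rangle\ge n|U|$. Hence $\langle\Gamma,W\rangle\ge n|U|/2$. Since $\Gamma\preceq\kappa B$, the mask satisfies (8) with $k=1$. Parts 1 and 2 of Appendix E need only (7) and (8), so they give exact recovery.

*(ii)* The normalized segment sums are sufficient statistics. All nodes other than the disputed one have the same joint law under both partitions. Let $n_1,n_2\le\kappa n-1$ be the numbers of other nodes in its two possible clusters.

Given the other nodes, its value in one segment has law $\mathcal N(b_i,\nu_i)$ under partition $i$. Here $b_1,b_2$ are independent and centered, and
$$\mathbb Eb_i^2=\frac{s^2n_i}{1+sn_i},\qquad \nu_i=1+\frac{s}{1+sn_i}.$$
The Kullback–Leibler divergence per segment is at most
$$\tfrac12\mathbb E(b_1-b_2)^2+\tfrac12(\nu_1-\nu_2)^2\le\kappa s^2n.$$
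The total divergence is therefore at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, which proves the claim. ∎
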